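# The Optimal Complexity of Variance Reduced Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced temporal difference learning (VRTD) converges linearly up to its statistical error, but in existing analyses the cost of an epoch grows at least linearly with the condition number $\kappa$ of the features. For least squares, momentum improves this dependence to $\sqrt\kappa$. We determine what is possible for TD, whose update is not a gradient. The answer is an exponent that varies continuously with the discount factor,
$$p=\frac{\pi}{2\pi-2\arcsin\gamma}\in\Big[\frac12,1\Big).$$
Under i.i.d. sampling, VRTD with a power-law momentum reduces the squared error from $D$ to $\epsilon$ with
$$\mathcal O\Big(\frac{\tilde\kappa^{1-p}\kappa^{p}}{1-\gamma}\log\frac D\epsilon+\frac V\epsilon\Big)$$
pseudo-gradient computations. Here $\tilde\kappa\le\kappa$ is the statistical condition number and $V$ is the asymptotic variance of least-squares TD. We prove a lower bound that matches up to a universal constant, for all methods that combine pseudo-gradients of fresh samples with data-independent coefficients. The same acceleration holds on a replayed Markovian trajectory, with no mixing assumption. We also show that no constant-coefficient momentum of fixed order accelerates TD when $\gamma>0$. Finally, a target parameter lowers the exponent to $1/2$, which is optimal in a larger class that includes gradient TD methods.

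## 1 Introduction

Temporal difference (TD) learning (Sutton, 1988) is the standard way to evaluate a policy in reinforcement learning. With linear function approximation it converges to the solution of a projected Bellman equation (Tsitsiklis and Van Roy, 1997). Its increment, the *pseudo-gradient*, is noisy, and a constant stepsize leaves an error floor (Bhandari et al., 2018; Srikant and Ying, 2019).

Korda and Prashanth (2015) proposed to center the pseudo-gradient at a snapshot, as SVRG does for gradients (Johnson and Zhang, 2013). Xu, Wang, Zhou and Liang (2020) reanalyzed this algorithm under the name VRTD, and asked whether it lowers the total number of pseudo-gradient computations. Their epochs have length of order $1/\lambda_A^2$, where $\lambda_A$ is the strong monotonicity constant of the problem. Mustafin et al. (2024) reduced this to $1/\lambda_A$, which equals $\kappa/(1-\gamma)$ in the worst case.

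In convex optimization, the corresponding bound can be improved by momentum. Those arguments need an objective function, and TD has none. The known lower bound for TD is $\Omega((1-\gamma)^{-1}\log(1/\epsilon))$ (Li et al., 2023), which does not involve $\kappa$. This leaves three questions.

- Under i.i.d. sampling, what is the smallest number of pseudo-gradient computations that any combination of variance reduction, momentum, averaging and stepsize schedules can achieve?
- Does the same speed carry over to Markovian samples?
- Is the pseudo-gradient itself a limitation, so that a target parameter or a dual variable gives a faster method?

### 1.1 Our Contributions

Table 1 summarizes the answers.

For i.i.d. sampling, we introduce *fractional VRTD*, which weights past centered pseudo-gradients by a power law. We prove the bound in the abstract (Theorem 1 and Corollary 1) and a matching lower bound (Theorem 3). The two agree up to a universal constant in all six parameters $\gamma,\kappa,\tilde\kappa,D,V,\epsilon$. The exponent $p$ is $1/2$ at $\gamma=0$, $3/5$ at $\gamma=1/2$, about $0.78$ at $\gamma=0.9$, and about $0.92$ at $\gamma=0.99$. Thus TD can be accelerated for every discount factor, and full Nesterov acceleration is possible only at $\gamma=0$.

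For Markovian sampling, the same epoch length gives linear convergence on any stored trajectory whose features span $\mathbb R^d$ (Theorem 2).

Two more results describe the neighboring classes of methods. Heavy ball, Nesterov momentum and all other constant-coefficient recursions of fixed order keep the exponent $1$ (Proposition 2). With a target parameter the optimal exponent is $1/2$ (Theorem 4). A target parameter therefore saves a polynomial factor in samples, even on-policy and with linear features.

The main technical difficulty is that the optimal momentum operates at the edge of stability, with a non-normal mean matrix and multiplicative noise. We control the noise by a resolvent estimate on the unit disc, which takes the place of an objective function.

**Table 1.** Cost of reducing the error by a constant factor, apart from the statistical term. Earlier bounds are evaluated at $\lambda_A=(1-\gamma)/\kappa$.

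| Method or class | Upper bound | Lower bound |
|---|---|---|
| VRTD (Xu et al., 2020) | $\kappa^2/(1-\gamma)^2$ | |
| TD-SVRG (Mustafin et al., 2024) | $\kappa/(1-\gamma)$ | |
| Span methods, exact operator (Li et al., 2023) | | $1/(1-\gamma)$ |
| Fixed-order momentum (**this work**) | | $\kappa$, for fixed $\gamma>0$ |
| Linear pseudo-gradient methods (**this work**) | $\tilde\kappa^{1-p}\kappa^p/(1-\gamma)$ | $\tilde\kappa^{1-p}\kappa^p/(1-\gamma)$ |
| Extended linear methods (**this work**) | $\sqrt{\tilde\kappa\kappa}/(1-\gamma)$ | $\sqrt{\tilde\kappa\kappa}/(1-\gamma)$ |

### 1.2 Related Work

**TD learning and variance reduction.** Khamaru et al. (2021) and Li et al. (2023) showed that variance reduction attains the instance-optimal statistical error. The accelerated method of Li et al. nearly matches their deterministic lower bound when the features are well conditioned. Our results settle the dependence on conditioning in the classes defined below. Sharp bounds for averaged TD are given by Samsonov et al. (2024). Kobeissi and Berthier (2026) and Lee and Orabona (2026) obtain sublinear rates that are robust to conditioning. Du et al. (2017) and Mustafin et al. (2024) study fixed data sets, and Lee and He (2019) analyze target parameters.

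**Acceleration.** For least squares, Jain et al. (2018) obtained the rate $\sqrt{\tilde\kappa\kappa}$ under fourth-moment conditions. This corresponds to $\gamma=0$. Allen-Zhu (2017) gave a direct acceleration of SVRG. Designing an iteration from a conformal map of a spectral region is classical for noiseless systems (Driscoll et al., 1998), and Azizian et al. (2020) applied it to games.

The closest algorithmic idea is the corner gradient descent of Yarotsky (2025). It uses infinite-memory iterations, whose contours have a corner, to accelerate SGD on symmetric problems with power-law spectra. The link between fractional order and stability in a sector is due to Matignon (1996). Banks of momentum vectors appear in Lucas et al. (2019).

**Lower bounds.** Our lower bounds use the polynomial method for oblivious algorithms (Arjevani et al., 2016; Arjevani and Shamir, 2016), block-separable instances (Lan and Zhou, 2018), and the Bernstein–Walsh argument from potential theory.

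## 2 Problem Formulation and Preliminaries

### 2.1 On-policy Evaluation with Linear Function Approximation

A fixed policy induces an ergodic Markov chain with stationary distribution $\mu$. Let $\gamma\in[0,1)$ be the discount factor, and approximate the value of a state $s$ by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. A sample is a triple $x=(\phi,\phi',r)$. Here $\phi=\phi(s)$ with $s\sim\mu$, $\phi'$ is the feature of the next state, and the reward $r$ has finite variance. The pseudo-gradient is
$$g_x(\theta)=r\phi-A_x\theta,\qquad A_x=\phi(\phi-\gamma\phi')^\top .$$
Write $g=\mathbb Eg_x$, $A=\mathbb EA_x$, $\Sigma=\mathbb E\phi\phi^\top$ and $U=(A+A^\top)/2$. The TD fixed point $\theta^*$ solves $g(\theta^*)=0$.

We measure error by $\|v\|_U^2=v^\top Uv$, as do Liu and Olshevsky (2021) and Mustafin et al. (2024). This norm controls the value error, since $U\succeq(1-\gamma)\Sigma$ (Lemma 2). The Euclidean norm is $\|\cdot\|$. All methods start at $\theta=0$.

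**Assumption 1** (On-policy samples). $\mathbb E\phi'\phi'^\top\preceq\Sigma$.

**Assumption 2** (Conditioning). For some $1\le\tilde\kappa\le\kappa$, we have $\Sigma\succeq I/\kappa$, and almost surely $\|\phi\|\le1$ and $\phi^\top\Sigma^{-1}\phi\le\tilde\kappa$.

**Assumption 3** (Initial error and noise). $\|\theta^*\|_U^2\le D$ and $\mathbb E\|A^{-1}g_x(\theta^*)\|_U^2\le V$.

Assumption 1 holds with equality under stationarity. The inequality also covers finite trajectories. In Assumption 2 the choice $\tilde\kappa=\kappa$ is always valid. However, $\phi^\top\Sigma^{-1}\phi$ does not depend on the basis of the features, so $\tilde\kappa$ can be as small as $d$ while $\kappa$ is arbitrarily large. The quantity bounded by $V$ is the asymptotic variance of least-squares TD (LSTD) in our norm.

Throughout the paper,
$$\alpha=\arcsin\gamma,\qquad \beta=1-\frac{2\alpha}{\pi},\qquad p=\frac1{1+\beta},\qquad K=\frac{\tilde\kappa^{1-p}\kappa^p}{1-\gamma}.$$

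### 2.2 Linear Methods

A **linear pseudo-gradient method** receives i.i.d. samples $x_1,\dots,x_N$. At step $t$ it forms any finite number of query points and receives $g_{x_t}$ at each of them. Every query point is a real linear combination of answers from earlier steps, and the output is a linear combination of all answers. The coefficients may depend on time, on $N,d,\gamma,\kappa,\tilde\kappa,D,V,\epsilon$, and on internal randomness. They may not depend on the samples.

This class contains TD with any stepsize schedule, mini-batching, iterate averaging, momentum, operator extrapolation, restarts, and the i.i.d. versions of VRTD and TD-SVRG.

An **extended linear method** is defined in the same way, except that a query $v$ returns the six vectors
$$r\phi,\quad r\phi',\quad \phi\phi^\top v,\quad \phi\phi'^\top v,\quad \phi'\phi^\top v,\quad \phi'\phi'^\top v .$$
This class also contains GTD2 and TDC (Sutton et al., 2009). It contains the methods with a *target parameter* $\theta'$ as well, which use the increment $(r+\gamma\phi'^\top\theta'-\phi^\top\theta)\phi$.

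## 3 The Fractional Variance Reduced TD Algorithm

### 3.1 The Algorithm

For complex $v$, the number $v^*Av$ lies in the sector $|\arg a|\le\alpha$. An ordinary iteration integrates its input once, which shifts the phase by $\pi/2$. Instability begins at a shift of $\pi-\alpha$. The remaining $\beta\pi/2$ allows one more integration of fractional order $\beta$.

Let $c>0$ be a small universal constant, fixed in Lemma 1. Set
$$\eta=c,\qquad \sigma=\frac{c(1-\gamma)}{\tilde\kappa},\qquad T=\lceil K/c^2\rceil .$$
Define weights $k_t^\circ$ by
$$\sum_{t\ge0}k^\circ_t\zeta^t=1+\Big(\frac{\sigma}{1-\zeta}\Big)^{3\beta/4}+\Big(\frac{\sigma}{1-\zeta}\Big)^{\beta}.\tag{1}$$
The first term is the usual TD step, and the last term accelerates. The middle term adds the stability margin needed to control the noise. The algorithm may use any *admissible* weights, meaning real numbers $k_t$ with $\sum_{t<5T}|k_t-k_t^\circ|\le(1-\gamma)/4$.

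The batch pseudo-gradient is switched on gradually, so that it does not excite weakly damped oscillations. Let $\chi_t$ be the probability that a sum of four independent uniform variables on $\{0,\dots,T-1\}$ is at most $t$. Then $\chi_t=1$ for $t\ge4T$.

> **Algorithm 1: Fractional VRTD**
>
> **Input:** batch sizes $M_1,\dots,M_S$ and $\tilde\theta_0=0$.
>
> **For** $m=1,\dots,S$:
> 1. Let $\hat g$ be the average of $g_x(\tilde\theta_{m-1})$ over $M_m$ fresh samples. Set $\theta_0=\tilde\theta_{m-1}$.
> 2. For $t=0,\dots,5T-1$, draw a fresh sample $x_t$ and set
> $$v_t=g_{x_t}(\theta_t)-g_{x_t}(\tilde\theta_{m-1})+\chi_t\hat g,\qquad \theta_{t+1}=\theta_t+\eta\sum_{j=0}^tk_{t-j}v_j .$$
> 3. Set $\tilde\theta_m=\frac1T\sum_{t=4T}^{5T-1}\theta_t$.
>
> **Output:** $\tilde\theta_S$.

The convolution does not require storing the history.

**Proposition 1.** *There are admissible weights of the form $k_t=\mathbf 1_{\{t=0\}}+\sum_i w_i\rho_i^t$, with $w_i\ge0$, $\rho_i\in(0,1]$, and $\mathcal O(\log^2T)$ terms.*

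Algorithm 1 therefore needs only $\mathcal O(\log^2T)$ exponential moving sums of the $v_t$. Its memory and its time per step are $\mathcal O(d\log^2T)$.

### 3.2 Why Momentum of Fixed Order Fails

With constant coefficients, the number of momentum vectors has to grow, even if the mean pseudo-gradient is known exactly. Consider recursions of order $L$,
$$\theta_{t+1}=\sum_{j=0}^{L-1}\big[a_j\theta_{t-j}+b_j\,g(\theta_{t-j})\big],\qquad a_j,b_j\in\mathbb R,\quad \sum_ja_j=1.\tag{2}$$
Heavy ball, Nesterov momentum and operator extrapolation have this form with $L=2$.

**Proposition 2.** *Fix $\gamma\in(0,1)$ and $L$, and let $\kappa\ge4$. Suppose that (2) has spectral radius at most $1-\nu<1$ on every finite ergodic problem with $d=2$, $\|\phi\|\le1$ and $\Sigma\succeq I/\kappa$. Then $\nu\le C(\gamma,L)/\kappa$.*

At $\gamma=0$, order two gives $\nu\asymp\kappa^{-1/2}$. For any positive discount factor, the gain from a fixed order is only a constant.

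## 4 Main Results

### 4.1 Convergence with i.i.d. Samples

The inner loop approximately solves $A\Delta=\hat g$. The next lemma, which is the core of the analysis, shows that $\mathcal O(K)$ single-sample steps solve it to constant relative accuracy.

**Lemma 1.** *There is a universal constant $c>0$ such that the following holds under Assumptions 1 and 2. For any fixed $\tilde\theta_{m-1}$ and any fixed vector $\hat g$, steps 2 and 3 of Algorithm 1 give*
$$\mathbb E\big\|\tilde\theta_m-\tilde\theta_{m-1}-A^{-1}\hat g\big\|_U^2\le\tfrac1{32}\|A^{-1}\hat g\|_U^2 .$$

It remains to account for the sampling error of $\hat g$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $M_m\ge64\tilde\kappa/(1-\gamma)$. Then Algorithm 1 satisfies*
$$\mathbb E\|\tilde\theta_m-\theta^*\|_U^2\le\frac14\,\mathbb E\|\tilde\theta_{m-1}-\theta^*\|_U^2+\frac{6V}{M_m}.$$

Geometrically growing batches, as in Frostig et al. (2015), give the overall complexity.

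**Corollary 1.** *For $0<\epsilon\le D/4$, Algorithm 1 attains $\mathbb E\|\tilde\theta_S-\theta^*\|_U^2\le\epsilon$ with*
$$\mathcal O\Big(\frac{\tilde\kappa^{1-p}\kappa^p}{1-\gamma}\log\frac D\epsilon+\frac V\epsilon\Big)$$
*samples and pseudo-gradient computations. The hidden constant is universal.*

*Proof.* Take $S=\lceil\log_4(2D/\epsilon)\rceil$ and $M_m=\lceil 64\tilde\kappa/(1-\gamma)+24\cdot2^{m-S}V/\epsilon\rceil$. By Theorem 1, the final error is at most $4^{-S}D+\frac\epsilon4\sum_{m\le S}2^{m-S}\le\epsilon$. The cost is at most $\sum_m(M_m+10T)$, and $\tilde\kappa/(1-\gamma)\le K$. ∎

### 4.2 Convergence with Markovian Samples

For Markovian data, VRTD stores a piece of trajectory and replays it in the inner loop. Consider $n$ consecutive transitions. Following the pathwise convention of Lazaric et al. (2012), replace the last next-state feature by $0$. Let $\Sigma_n,A_n,U_n,g_n,\theta_n^*$ be the quantities of Section 2 for the uniform distribution on these transitions. Thus $\theta^*_n$ is the pathwise LSTD solution.

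**Theorem 2.** *Suppose the stored features satisfy Assumption 2 with $\Sigma_n$ in place of $\Sigma$. One may always take $\tilde\kappa\le n$. Run Algorithm 1 with $\hat g=g_n(\tilde\theta_{m-1})$, drawing each $x_t$ uniformly from the stored transitions. Then, given the trajectory,*
$$\mathbb E\|\tilde\theta_m-\theta_n^*\|_{U_n}^2\le32^{-m}\|\theta_n^*\|_{U_n}^2 .$$
*Relative squared error $\epsilon\le1/2$ therefore costs $\mathcal O((n+K)\log(1/\epsilon))$ pseudo-gradient computations.*

*Proof.* Each nonzero next-state feature is the current feature of the following transition, so the empirical distribution satisfies Assumption 1. Each stored feature satisfies $\phi\phi^\top\preceq n\Sigma_n$, and hence $\phi^\top\Sigma_n^{-1}\phi\le n$. Since $A_n^{-1}\hat g=\theta_n^*-\tilde\theta_{m-1}$, Lemma 1 gives the contraction. ∎

The bound of Mustafin et al. (2024) has $\kappa/(1-\gamma)$ in place of $K$ in the worst case.

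Mixing affects only how long the trajectory must be. If $\Sigma_n\succeq\Sigma/2$, the empirical condition numbers are at most twice the population ones. The identity $A_n(\theta_n^*-\theta^*)=g_n(\theta^*)$ then gives
$$\|\theta_n^*-\theta^*\|_\Sigma\le\frac{2}{1-\gamma}\|g_n(\theta^*)\|_{\Sigma^{-1}},$$
which is a statistical error that does not depend on the basis of the features. In particular, the mixing time does not multiply $K$.

### 4.3 A Matching Lower Bound

Let $\mathcal P$ be the set of problems with a finite ergodic chain that satisfy Assumptions 1–3 with given parameters. A method is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat\theta-\theta^*\|_U^2\le\epsilon$ on every problem in $\mathcal P$.

**Theorem 3.** *Let $\gamma\in[0,1)$, $2\le\tilde\kappa\le\kappa/2$, $V\ge0$ and $0<\epsilon\le D/4$. Every $\epsilon$-accurate linear pseudo-gradient method uses*
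$$N=\Omega\Big(\frac{\tilde\kappa^{1-p}\kappa^p}{1-\gamma}\log\frac D\epsilon+\frac V\epsilon\Big)$$
*samples. The hidden constant is universal.*

Algorithm 1 belongs to this class, so Corollary 1 is optimal. The lower bound allows unlimited memory and any number of queries per sample.

### 4.4 The Value of a Target Parameter

A target parameter makes $\phi\phi^\top v$ available separately. The conditioning of the features can then be handled as a symmetric problem.

**Theorem 4.** *In the parameter range of Theorem 3, the smallest number of samples used by an $\epsilon$-accurate extended linear method is*
$$\Theta\Big(\frac{\sqrt{\tilde\kappa\kappa}}{1-\gamma}\log\frac D\epsilon+\frac V\epsilon\Big),$$
*with universal constants. The upper bound is attained with target parameters alone, using $\mathcal O(1)$ queries per sample.*

In the first term, a target parameter saves a factor of order exactly $(\kappa/\tilde\kappa)^{p-1/2}$. The transposed products used by gradient TD methods bring no further gain.

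## 5 Conclusion

We determined the complexity of variance reduced TD learning under i.i.d. sampling up to universal constants. The exponent of the condition number is $\pi/(2\pi-2\arcsin\gamma)$ for linear pseudo-gradient methods and $1/2$ for extended linear methods.

The lower bounds concern fresh samples and data-independent coefficients. They do not cover learned preconditioners or replay, and we do not claim that Theorem 2 is optimal. We have not optimized the constant $c$ or tested the algorithm numerically.

# Supplementary Materials

Below, $C$ denotes a universal constant that does not depend on $c$ and may change from line to line. For complex $v$ we write $\|v\|_U^2=v^*Uv=\operatorname{Re}v^*Av$. We will use
$$\cos\alpha=\sin(\beta\pi/2)=\sqrt{1-\gamma^2}\ge1-\gamma .$$

## A Useful Lemmas

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for all $v\in\mathbb C^d$.*

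1. *$(1-\gamma)\Sigma\preceq U\preceq2I$.*
2. *$v^*Av$ lies in the sector $|\arg a|\le\alpha$. In particular, $|v^*Av|\le\|v\|_U^2/\cos\alpha$.*
3. *$\|Av\|^2\le\|Av\|_{\Sigma^{-1}}^2\le\mathbb E|(\phi-\gamma\phi')^\top v|^2\le2\|v\|_U^2$.*
4. *$\|A^{-1}v\|_U\le\|v\|_{U^{-1}}$.*

*Proof.* Put $f=\phi^\top v$ and $f'=\phi'^\top v$. Assumption 1 gives $\mathbb E|f'|^2\le\mathbb E|f|^2$. Hence $v^*Av=\mathbb E|f|^2-\gamma\mathbb E\bar ff'$ lies in the disc with center $\|v\|_\Sigma^2$ and radius $\gamma\|v\|_\Sigma^2$. Together with $\Sigma\preceq I$, this proves parts 1 and 2.

For part 3, Cauchy–Schwarz gives $|w^*Av|^2\le\|w\|_\Sigma^2\,\mathbb E|f-\gamma f'|^2$ for all $w$. Moreover,
$$\mathbb E|f-\gamma f'|^2\le2\mathbb E|f|^2-2\gamma\operatorname{Re}\mathbb E\bar ff'=2\|v\|_U^2 .$$
For part 4, the vector $w=A^{-1}v$ satisfies $\|w\|_U^2=\operatorname{Re}w^*v\le\|w\|_U\|v\|_{U^{-1}}$. ∎

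The algorithm does not use the weights with $t\ge5T$, so we set those equal to $k_t^\circ$. For $|\zeta|<1$, define
$$k(\zeta)=\sum_tk_t\zeta^t,\qquad u=1-\zeta,\qquad R=\frac\sigma{|u|},\qquad h=\frac12+\frac14R^{3\beta/4}+\frac12R^\beta\,\frac{\operatorname{Re}u}{|u|}.$$

**Lemma 3.** *For $|\zeta|<1$ we have $|k(\zeta)|\le4\max\{1,R^\beta\}$. If $|\arg a|\le\alpha$, then*
$$\operatorname{Re}\big(k(\zeta)a\big)\ge\big(h+\tfrac14\big)\operatorname{Re}a .$$

*Proof.* The function $k$ differs from (1) by at most $(1-\gamma)/4\le(\cos\alpha)/4$. This gives the first claim.

For $|\vartheta|\le\beta\pi/2$, concavity of the sine gives
$$\operatorname{Re}(e^{i\vartheta}a)\ge\frac{\cos(\alpha+|\vartheta|)}{\cos\alpha}\operatorname{Re}a=\frac{\sin(\beta\pi/2-|\vartheta|)}{\sin(\beta\pi/2)}\operatorname{Re}a\ge\Big(1-\frac{2|\vartheta|}{\beta\pi}\Big)\operatorname{Re}a .$$
We apply this to the two fractional terms of (1), noting that $|\arg u|<\pi/2$. For the power $3\beta/4$, the last factor is at least $1/4$. For the power $\beta$, it equals
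$$1-\frac2\pi|\arg u|\ \ge\ \frac2\pi\cos(\arg u)\ \ge\ \frac{\operatorname{Re}u}{2|u|}.$$
The constant term of (1) contributes $\operatorname{Re}a$. The difference between $k$ and (1) costs at most $|a|(\cos\alpha)/4\le(\operatorname{Re}a)/4$. ∎

Let $\langle\cdot\rangle_\varrho$ denote the average over the circle $|\zeta|=\varrho$.

**Lemma 4** (Resolvent estimates). *Let $c\le1/128$. The matrix $uI+\eta\zeta k(\zeta)A$ is invertible for all $|\zeta|<1$. For $v\in\mathbb R^d$, the function*
$$y_v(\zeta)=\eta\zeta\,\big(uI+\eta\zeta k(\zeta)A\big)^{-1}v$$
*satisfies*
$$\big\langle|k|^2\|y_v\|_U^2\big\rangle_\varrho\le32\eta\|v\|^2+576\sigma\|v\|_{U^{-1}}^2\qquad\text{for }0<\varrho<1,\tag{3}$$
$$\|y_v(\zeta)\|_U\le3(T|u|)^2(\sigma T)^{-\beta}\|v\|_{U^{-1}}\qquad\text{for }|\zeta|=1-1/T.\tag{4}$$

*Proof.* Let $0<|\zeta|<1$, and let $y$ be any solution of
$$uy=\eta\zeta(v-kAy).\tag{5}$$

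*Low frequencies, $|u|\le\sigma$.* Multiply (5) by $y^*$ and take real parts. Since $\operatorname{Re}u>0$, we get $\operatorname{Re}(\zeta k\,y^*Ay)\le|y^*v|$. In this region $R\ge1$, so
$$|\zeta k-k|=|uk|\le4|u|R^\beta\le4\sigma\le(\cos\alpha)/4 .$$
Lemmas 2 and 3 then give $\operatorname{Re}(\zeta k\,y^*Ay)\ge h\|y\|_U^2$. Therefore
$$\|y\|_U\le\|v\|_{U^{-1}}/h.\tag{6}$$

*High frequencies, $|u|>\sigma$.* Here $|k|\le4$. Rewrite (5) as $y/\zeta=y+\eta(v-kAy)$. Expanding $\|y\|^2\le\|y/\zeta\|^2$ and using part 3 of Lemma 2,
$$\operatorname{Re}(k\,y^*Ay)\le\operatorname{Re}y^*v+\tfrac\eta2\|v-kAy\|^2\le\operatorname{Re}y^*v+\eta\|v\|^2+32\eta\|y\|_U^2 .$$
By Lemma 3 the left side is at least $\frac34\|y\|_U^2$. Since $32\eta\le\frac14$,
$$\tfrac12\|y\|_U^2\le\operatorname{Re}y^*v+\eta\|v\|^2.\tag{7}$$

With $v=0$, (6) and (7) force $y=0$. This proves invertibility for $\zeta\neq0$, and the case $\zeta=0$ is trivial. So $y=y_v$ is analytic in the unit disc, and $y(0)=0$.

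*Proof of (3).* For $\zeta=\varrho e^{it}$ with $|t|\le\pi$, we have $|u|\ge|t|/\pi$. The low-frequency arc $\mathcal I$ therefore lies in $\{|t|\le\pi\sigma\}$, and its normalized length is at most $\sigma$. On this arc,
$$|k|/h\le16R^{\beta/4}\le16(\pi\sigma/|t|)^{1/4}.$$
By (6),
$$\big\langle\mathbf 1_{\mathcal I}|k|^2\|y\|_U^2\big\rangle_\varrho\le\frac{256}{\pi}\int_0^{\pi\sigma}\Big(\frac{\pi\sigma}t\Big)^{1/2}dt\;\|v\|_{U^{-1}}^2=512\sigma\|v\|_{U^{-1}}^2 .$$
For the rest of the circle we use the mean value property, which gives $\langle\operatorname{Re}y^*v\rangle_\varrho=0$. By (6) and $h\ge\frac12$,
$$\langle\mathbf 1_{\mathcal I^c}\operatorname{Re}y^*v\rangle_\varrho=-\langle\mathbf 1_{\mathcal I}\operatorname{Re}y^*v\rangle_\varrho\le2\sigma\|v\|_{U^{-1}}^2 .$$
Averaging (7) over $\mathcal I^c$, where $|k|^2\le16$, now yields
$$\big\langle\mathbf 1_{\mathcal I^c}|k|^2\|y\|_U^2\big\rangle_\varrho\le64\sigma\|v\|_{U^{-1}}^2+32\eta\|v\|^2 .$$
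Adding the two parts proves (3).

*Proof of (4).* On this circle $|u|\ge\operatorname{Re}u\ge1/T$. Hence
$$R^{-\beta}\le T|u|\,R^{-\beta}\le(T|u|)^2(\sigma T)^{-\beta}.$$
At low frequencies $1/h\le2T|u|R^{-\beta}$, so (6) gives (4). At high frequencies, (7) and $\|v\|^2\le2\|v\|_{U^{-1}}^2$ give $\|y\|_U\le3\|v\|_{U^{-1}}$. Since $R^{-\beta}\ge1$ there, (4) follows. ∎

The lower bounds use the following form of the Bernstein–Walsh inequality.

**Lemma 5.** *Let $F$ be analytic in $\operatorname{Re}w>0$, except for a pole of order at most $\ell$ at $w=1$. Suppose $F$ extends continuously to the imaginary axis and to infinity, and $F(w_0)=1$ for some $0<w_0\le2^{-1/2}$. Then $\sup_{\operatorname{Re}w=0}|F(w)|\ge e^{-3\ell w_0}$.*

*Proof.* Apply the maximum principle to $F(w)\big(\frac{1-w}{1+w}\big)^\ell$, and use $\frac{1-w_0}{1+w_0}\ge e^{-3w_0}$. ∎

## B Proof of Theorem 1: Convergence with i.i.d. Samples

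### B.1 Proof of Lemma 1

**Step 1: Decomposing the inner iterates.** Put $\Delta_t=\theta_t-\theta_0$, $\Delta^*=A^{-1}\hat g$ and $\xi_t=(A-A_{x_t})\Delta_t$. The $\xi_t$ are square-integrable martingale differences, and
$$v_t=\chi_tA\Delta^*-A\Delta_t+\xi_t .$$
The generating function of $(\chi_t)$ is $W(\zeta)/u$, where $W(\zeta)=\big(\frac{1-\zeta^T}{Tu}\big)^4$. As an identity of formal power series, the inner recursion reads
$$\sum_t\Delta_t\zeta^t=G(\zeta)\Big(\frac{W(\zeta)}uA\Delta^*+\sum_t\xi_t\zeta^t\Big),\qquad G(\zeta)=\eta\zeta k\,(uI+\eta\zeta kA)^{-1}=\sum_{t\ge1}G_t\zeta^t .$$
Since $GA=I-u(uI+\eta\zeta kA)^{-1}$, comparing coefficients gives
$$\Delta_t=\chi_t\Delta^*-b_t+n_t,\qquad n_t=\sum_{j<t}G_{t-j}\xi_j,\tag{8}$$
where $b_t$ is the coefficient of $\zeta^{t+1}$ in $W(\zeta)y_{\Delta^*}(\zeta)/\eta$.

**Step 2: Bounding the bias.** Apply Cauchy's formula on the circle of radius $\varrho=1-1/T$. On this circle $|W|\le16(T|u|)^{-4}$ and $\langle|u|^{-2}\rangle_\varrho=(1-\varrho^2)^{-1}\le T$. For $t<5T$ we also have $\varrho^{-(t+1)}\le4^5$. With (4), these give
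$$\|b_t\|_U\le\frac{C\,\|\Delta^*\|_{U^{-1}}}{\eta\,\sigma^\beta T^{1+\beta}} .$$
Since $U\succeq\frac{1-\gamma}\kappa I$, we have $\|\Delta^*\|_{U^{-1}}\le\frac{\kappa}{1-\gamma}\|\Delta^*\|_U$. Since $K^{1+\beta}=\tilde\kappa^\beta\kappa(1-\gamma)^{-1-\beta}$, the choice of $\eta,\sigma,T$ gives
$$\eta\,\sigma^\beta T^{1+\beta}\ge c^{-1-\beta}\frac{\kappa}{1-\gamma}.$$
Hence
$$\|b_t\|_U\le Cc\,\|\Delta^*\|_U\qquad\text{for all }t<5T.\tag{9}$$

**Step 3: Bounding the variance.** Let $\Gamma=\sum_{t\ge1}G_t^\top UG_t$. We have $G(\zeta)v=k(\zeta)y_v(\zeta)$. Parseval's identity and (3), with $\varrho\uparrow1$, therefore give
$$\Gamma\preceq32\eta I+576\sigma U^{-1}.$$
Because $\|\phi\|\le1$ and $\|\phi\|_{U^{-1}}^2\le\tilde\kappa/(1-\gamma)$, it follows that $\phi^\top\Gamma\phi\le608c$ almost surely. By part 3 of Lemma 2,
$$\mathbb E\big[\xi_j^\top\Gamma\xi_j\mid\Delta_j\big]\le\mathbb E\big[(\phi^\top\Gamma\phi)\,\big((\phi-\gamma\phi')^\top\Delta_j\big)^2\mid\Delta_j\big]\le1216c\,\|\Delta_j\|_U^2 .$$
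Let $X=\sum_{t<5T}\mathbb E\|n_t\|_U^2$, which is finite. Orthogonality of martingale differences, (8) and (9) yield
$$X\le\sum_{j<5T}\mathbb E\,\xi_j^\top\Gamma\xi_j\le Cc\,\big(T\|\Delta^*\|_U^2+X\big).$$
For small $c$, this gives $X\le CcT\|\Delta^*\|_U^2$.

**Step 4: Combining the two errors.** For $4T\le t<5T$ we have $\Delta_t-\Delta^*=n_t-b_t$. By convexity,
$$\mathbb E\|\tilde\theta_m-\tilde\theta_{m-1}-\Delta^*\|_U^2\le2\max_{t<5T}\|b_t\|_U^2+\frac{2X}T\le Cc\,\|\Delta^*\|_U^2 .$$
Choose $c$ small enough that $Cc\le1/32$. ∎

### B.2 Proof of Theorem 1

Condition on $e=\tilde\theta_{m-1}-\theta^*$. Write $A^{-1}\hat g=-e+\psi$, where $\psi=A^{-1}(\hat g-g(\tilde\theta_{m-1}))$ has mean zero. Since $g_x(\tilde\theta_{m-1})=g_x(\theta^*)-A_xe$, Lemma 2 gives
$$\mathbb E\|\psi\|_U^2\le\frac{2V+2\,\mathbb E\|A_xe\|_{U^{-1}}^2}{M_m}\le\frac1{M_m}\Big(2V+\frac{4\tilde\kappa}{1-\gamma}\|e\|_U^2\Big)\le\frac{2V}{M_m}+\frac{\|e\|_U^2}{16}.$$
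The new error is $\tilde\theta_m-\theta^*=\psi+(\tilde\theta_m-\tilde\theta_{m-1}-A^{-1}\hat g)$. By Lemma 1,
$$\mathbb E\|\tilde\theta_m-\theta^*\|_U^2\le2\,\mathbb E\|\psi\|_U^2+\frac1{16}\big(\|e\|_U^2+\mathbb E\|\psi\|_U^2\big)\le\frac14\|e\|_U^2+\frac{6V}{M_m}.\qquad∎$$

## C Proof of Theorem 3: The Lower Bound

**Step 1: The hard instances.** Let $J=\lfloor\tilde\kappa/2\rfloor$ and $\omega=2J/\kappa$. Then $J\ge\tilde\kappa/4$ and $\omega\le\tilde\kappa/\kappa\le1/2$. Identify $\mathbb R^{2J}$ with $\mathbb C^J$. An instance has two parameters, a real $y\in[\omega,1]$ and a complex $z$ with $|z|<1$.

Choose $q\ge3$ and a random variable $\tau$ with full support on $\mathbb Z_q$ such that $\mathbb Ee^{-2\pi i\tau/q}=z$. This is possible because, for large $q$, the point $z$ is interior to the convex hull of the $q$-th roots of unity.

The states are the pairs $(j,l)\in\{1,\dots,J\}\times\mathbb Z_q$, and we call $j$ the block. The chain moves from $(j,l)$ to $(j,l+\tau)$, so the uniform distribution is stationary. The feature of $(j,l)$ has $j$-th complex coordinate $\sqrt y\,e^{2\pi il/q}$, and its other coordinates are zero. Then $\Sigma=\frac y{2J}I$ and $\phi^\top\Sigma^{-1}\phi=2J$, so Assumptions 1 and 2 hold.

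Let $\theta^*\ne0$ be supported on the first complex coordinate, and set $r=(\phi-\gamma\phi')^\top\theta^*$. Then $g_x(\theta^*)=0$ for every sample, so the noise condition holds for any $V$.

For $a,b,v\in\mathbb C$ viewed as vectors in $\mathbb R^2$, we have $ab^\top v=\frac12(a\bar bv+ab\bar v)$. For our features, the second term averages to zero over $l$. Given that the sample lies in block 1, the matrices $\phi\phi^\top$, $\phi\phi'^\top$, $\phi'\phi^\top$, $\phi'\phi'^\top$ therefore act in expectation on the first coordinate as multiplication by
$$\frac y2,\qquad\frac{yz}2,\qquad\frac{y\bar z}2,\qquad\frac y2.\tag{10}$$
The other blocks behave in the same way, so $U$ is a multiple of $I$. Scale $\theta^*$ so that $\|\theta^*\|_U^2=D$. The error of a method is then $D$ times its relative squared Euclidean error, and the latter does not depend on the scale of $\theta^*$.

This chain is reducible when $J>1$. To obtain a member of $\mathcal P$, let it jump to a uniform state with probability $\delta>0$, and keep the formula for $r$. The matrix $\Sigma$ and the fixed point do not change, and $U$ remains a multiple of $I$. For fixed internal randomness, the expected relative error is a polynomial in $\delta$. Letting $\delta\downarrow0$ and using Fatou's lemma, an $\epsilon$-accurate method also has error at most $\epsilon$ at $\delta=0$. We may therefore work with $\delta=0$.

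**Step 2: Reduction to a polynomial.** Condition on the internal randomness and on the set of steps whose sample lies in block 1. Answers from the other steps have first coordinate zero. Each sample is independent of the points at which it is queried. By (10), a block-1 answer to a query $v$ thus has mean $\frac a2(\theta^*-\mathbb Ev)$ in the first coordinate, where
$$a=y(1-\gamma z).$$
By induction, the first coordinate of the output has mean $(1-P(a))\theta^*$ for a polynomial $P$ with $P(0)=1$. Its degree is at most the number of block-1 samples, and its coefficients do not depend on the instance.

By Markov's inequality, this degree is at most $\ell=\lfloor3N/J\rfloor$ with probability at least $2/3$. Hence there is an event $\mathcal E$ of probability at least $1/2$ on which $\deg P\le\ell$ and the coefficients of $P$ are uniformly bounded. The event does not depend on the instance. Let $\bar P=\mathbb E[P\mid\mathcal E]$. Jensen's inequality gives $\epsilon\ge\frac D2|\bar P(a)|^2$ for every instance. By continuity,
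$$\epsilon\ge\frac D2\max_{a\in\Omega}|\bar P(a)|^2,\qquad\Omega=\{a:\ |a-y|\le\gamma y\text{ for some }y\in[\omega,1]\}.\tag{11}$$

**Step 3: A corner inside $\Omega$.** For $\operatorname{Re}w\ge0$, define
$$\lambda(w)=\frac{w^{1+\beta}}{w^{1+\beta}-1},\qquad a(w)=\omega(1-\gamma)+(1-\omega)\lambda(w).$$
We claim that $a(w)\in\Omega$ when $w$ is imaginary. This is clear at $w=0$. Otherwise $w^{1+\beta}$ has argument $\pm(\pi-\alpha)$, so $1/\lambda=1+se^{\pm i\alpha}$ for some $s>0$. It follows that $\vartheta=\arg\lambda$ satisfies $|\vartheta|\le\alpha$, and that $y'=1/\operatorname{Re}(1/\lambda)$ lies in $(0,1]$. Since $\lambda=y'e^{i\vartheta}\cos\vartheta$,
$$|\lambda-y'|=y'|\sin\vartheta|\le\gamma y' .$$
With $y=\omega+(1-\omega)y'$, we obtain $|a(w)-y|\le\gamma y$. This proves the claim.

In the right half-plane, $a(w)$ has a single simple pole, at $w=1$. It vanishes at
$$w_0=\Big(\frac{\omega(1-\gamma)}{1-\gamma\omega}\Big)^p\le\sqrt\omega\le2^{-1/2}.$$
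Lemma 5, applied to $\bar P(a(w))$, and (11) give $\epsilon\ge\frac D2e^{-6\ell w_0}$.

To simplify $w_0$, note that $1-p\le\beta\le\sin(\beta\pi/2)\le\sqrt{2(1-\gamma)}$. Hence $(1-\gamma)^{-(1-p)}\le e^{2\sqrt2/e}<3$, and so $w_0\le6(1-\gamma)(\tilde\kappa/\kappa)^p$. Since $\ell\le12N/\tilde\kappa$,
$$\epsilon\ge\frac D2\exp(-432N/K).$$
For $\epsilon\le D/4$, this implies $N\ge K\log(D/\epsilon)/864$.

**Step 4: The statistical term.** Suppose $V>0$. Take one state with $\phi=1$ and rewards $r\sim\mathcal N((1-\gamma)\theta^*,(1-\gamma)V)$, where $\theta^*=\pm2\sqrt{\epsilon/(1-\gamma)}$. Both problems belong to $\mathcal P$. The Kullback–Leibler divergence between their $N$-sample laws is $8N\epsilon/V$.

If $N<V/(16\epsilon)$, Pinsker's inequality shows that the total variation distance is less than $1/2$. On one of the two problems, the output then fails to have the sign of $\theta^*$ with probability greater than $1/4$. On that event its error is at least $4\epsilon$, which contradicts $\epsilon$-accuracy. Hence $N\ge V/(16\epsilon)$. Averaging this bound with that of Step 3 completes the proof. ∎

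## D Proof of Theorem 4: Extended Linear Methods

**Step 1: A randomized preconditioner.** The difference of two increments with the same target parameter has the form $-\phi\phi^\top\Delta$. We can therefore run the inner loop of Algorithm 1 for discount factor $0$, where $A=U=\Sigma$. It uses $\mathcal O(\sqrt{\tilde\kappa\kappa})$ samples, and it maps its input $v=\hat g$ to a displacement $Zv$ for a random matrix $Z$. Lemma 1 gives
$$\mathbb E\|Zv-\Sigma^{-1}v\|_\Sigma^2\le\tfrac1{32}\|v\|_{\Sigma^{-1}}^2 .$$
By independence of the samples, $\mathbb EZ$ is a polynomial in $\Sigma$, and is thus symmetric. By Jensen's inequality, $\Sigma^{1/2}(\mathbb EZ)\Sigma^{1/2}$ is within $32^{-1/2}$ of $I$ in operator norm. Consequently $H=(\mathbb EZ)^{-1}$ satisfies
$$0\prec H\preceq2\Sigma,\qquad\mathbb E\|Zv\|_H^2\le3\|v\|_{\Sigma^{-1}}^2 .$$

**Step 2: The upper bound.** Replace the inner loop of Algorithm 1 by
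$$\Delta_0=0,\qquad\Delta_{j+1}=\Delta_j+\eta'Z_j(\hat g-\hat A_j\Delta_j),\qquad\eta'=1/768 .$$
Here $\hat A_j$ averages $A_x$ over $\lceil\tilde\kappa\rceil$ fresh samples, and the $Z_j$ are independent copies of $Z$. Put $\Delta^*=A^{-1}\hat g$ and $e_j=\Delta_j-\Delta^*$.

Given the past, $\hat g-\hat A_j\Delta_j$ has mean $-Ae_j$. By part 3 of Lemma 2 and $\|\phi\|_{\Sigma^{-1}}^2\le\tilde\kappa$,
$$\mathbb E\|\hat g-\hat A_j\Delta_j\|_{\Sigma^{-1}}^2\le2\|e_j\|_U^2+2\|\Delta_j\|_U^2\le6\|e_j\|_U^2+4\|\Delta^*\|_U^2 .$$
Since $H\,\mathbb EZ_j=I$, the cross term in $\mathbb E\|e_{j+1}\|_H^2$ equals $-2\eta'\|e_j\|_U^2$. Using $18\eta'\le1$, we get
$$\mathbb E\|e_{j+1}\|_H^2\le\|e_j\|_H^2-\eta'\|e_j\|_U^2+12\eta'^2\|\Delta^*\|_U^2 .$$
Let $\bar\Delta$ be the average of the first $T'=\lceil128/(\eta'(1-\gamma))\rceil$ iterates. Summing over $j$ and using $H\preceq2U/(1-\gamma)$,
$$\mathbb E\|\bar\Delta-\Delta^*\|_U^2\le\Big(\frac2{(1-\gamma)\eta'T'}+12\eta'\Big)\|\Delta^*\|_U^2\le\frac1{32}\|\Delta^*\|_U^2 .$$
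Thus $\tilde\theta_m=\tilde\theta_{m-1}+\bar\Delta$ satisfies the conclusion of Lemma 1 at cost $\mathcal O(\sqrt{\tilde\kappa\kappa}/(1-\gamma))$. Section B.2 and the proof of Corollary 1 now give the upper bound.

**Step 3: The lower bound.** Use the instances and the conditioning of Appendix C. On block 1, the vectors $r\phi$ and $r\phi'$ have means $\frac12(y-\gamma yz)\theta^*$ and $\frac12(y\bar z-\gamma y)\theta^*$. The other four answers multiply the mean query by the numbers in (10). The argument of Step 2 of Appendix C therefore gives $\epsilon\ge\frac D2|F|^2$ for all $y\in[\omega,1]$ and $|z|\le1$, where
$$F=1-(y-\gamma yz)\,Q_1(y,yz,y\bar z)-(y\bar z-\gamma y)\,Q_2(y,yz,y\bar z).$$
The polynomials $Q_1,Q_2$ have total degree at most $\ell-1$, and they are zero if $\ell=0$.

For the three arguments $y$, $yz$, $y\bar z$, substitute respectively
$$\frac{\omega-w^2}{1-w^2},\qquad\frac{(\sqrt\omega+w)^2}{1-w^2},\qquad\frac{(\sqrt\omega-w)^2}{1-w^2}.$$
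For imaginary $w$, these values come from some $y\in[\omega,1]$ and from $z=(\sqrt\omega+w)/(\sqrt\omega-w)$, which has modulus one. The resulting function $F(w)$ is rational and bounded at infinity. Its only possible pole in the closed right half-plane is at $w=1$, and has order at most $\ell$.

Both $y-\gamma yz$ and $y\bar z-\gamma y$ become multiples of $(\sqrt\omega-w)-\gamma(\sqrt\omega+w)$. Hence $F(w_0)=1$ at
$$w_0=\frac{1-\gamma}{1+\gamma}\sqrt\omega .$$
Lemma 5 now gives
$$\epsilon\ge\frac D2\exp\Big(-\frac{72N(1-\gamma)}{\sqrt{\tilde\kappa\kappa}}\Big).$$
Step 4 of Appendix C applies to every estimator, so it supplies the term $V/\epsilon$. ∎

## E Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Approximation of power laws by exponential sums is standard (Beylkin and Monzón, 2010). We give a short argument for completeness.

For $0<b<1$, the $t$-th coefficient of $(1-\zeta)^{-b}$ is the $t$-th moment of the $\mathrm{Beta}(b,1-b)$ law. For $b=1$ it equals one. Hence
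$$k_t^\circ=\mathbf 1_{\{t=0\}}+\int e^{-ts}\,d\mathsf m(s)$$
for a positive measure $\mathsf m$ on $[0,\infty)$ of mass at most $2$.

Let $n_0=\lceil\log_2(80T/(1-\gamma))\rceil$. Partition $[0,\infty)$ into the interval $[0,1/(5T)]$, $\mathcal O(\log T)$ dyadic intervals $(s_0,2s_0]$, and a tail on which $s\ge n_0$.

On a dyadic interval, the Taylor polynomial of $e^{-ts}$ of degree $n_0-1$ about the midpoint has error at most
$$e^{-ts_0}\frac{(ts_0/2)^{n_0}}{n_0!}\le2^{-n_0}.$$
The bound $2^{-n_0}$ also holds on the first interval when $t<5T$. By Carathéodory's theorem, we can replace $\mathsf m$ on each bounded interval by $n_0$ atoms with the same moments of order less than $n_0$. On the tail, we move all the mass to a single point of the tail.

Each weight with $t<5T$ then changes by at most $4\cdot2^{-n_0}\le(1-\gamma)/(20T)$, so the new weights are admissible. Since $T\ge1/(1-\gamma)$, the number of atoms is $\mathcal O(\log^2T)$. ∎

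### E.2 Proof of Proposition 2

**Step 1: Consequences of stability.** Use the instances of Appendix C with a single block. They are ergodic, and $A$ acts as multiplication by $a(1-\gamma z)$, for any $a\in[1/\kappa,1/2]$ and $|z|<1$. Let
$$P(w)=w^L-\sum_ja_jw^{L-1-j},\qquad Q(w)=\sum_jb_jw^{L-1-j}.$$
By hypothesis, $P+a(1-\gamma z)Q$ has no root in $|w|>1-\nu$. Taking $z=0$ shows that $F_a=aQ/(P+aQ)$ is analytic there. Since
$$P+a(1-\gamma z)Q=(P+aQ)(1-\gamma zF_a),$$
varying $z$ shows that $|F_a|\le1/\gamma$ there. We also have $F_a(1)=1$, because $P(1)=0$, and $F_a(\infty)=0$.

Put $\psi(s)=P(1+s)/Q(1+s)$, so that $1/F_a(1+s)=1+\psi(s)/a$. Then
$$|1+\psi(s)/a|\ge\gamma\qquad\text{for }\operatorname{Re}s\ge0,\ a\in[1/\kappa,1/2].\tag{12}$$
The Schwarz lemma gives $|F_a(1+s)-1|\le2|s|/(\gamma\nu)$ for $|s|<\nu$. It also gives $|F_a(w)|\le1/(\gamma|w|)$ for $|w|\ge1$. Taking $a=1/\kappa$ in the first bound and $a=1/2$ in the second,
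$$|\psi(s)|\le1/\kappa\quad\text{for }0<s\le\gamma\nu/4,\qquad|\psi(s)|\ge1\quad\text{for }s\ge3/\gamma.\tag{13}$$

**Step 2: The growth of $\psi$.** Write $\psi(s)=c_0\prod_i(s-z_i)/\prod_i(s-p_i)$, and define
$$\Psi(\varrho)=|c_0|\,\frac{\prod_i\max\{\varrho,|z_i|\}}{\prod_i\max\{\varrho,|p_i|\}} .$$
As a function of $\log\varrho$, $\log\Psi$ is piecewise linear with integer slopes at most $L$.

Call $\varrho$ *good* if it is not within a factor $B$ of any nonzero $|z_i|$ or $|p_i|$. The other radii have logarithmic measure at most $4L\log B$. For $B=B(\gamma,L)$ large enough, on a good circle $|s|=\varrho$ we have
$$\psi(s)=\pm\Psi(\varrho)(s/\varrho)^j\,(1+\delta(s)),\qquad|\delta(s)|\le\gamma/2,$$
where $j$ is the slope at $\varrho$. The sign is real because nonreal roots come in conjugate pairs.

If $j\ge2$, some $s$ on this circle with $\operatorname{Re}s\ge0$ has $\pm(s/\varrho)^j=-1$. When $\Psi(\varrho)\in[1/\kappa,1/2]$, this contradicts (12) with $a=\Psi(\varrho)$. So the slope is at most one at every good radius where $\Psi\in[1/\kappa,1/2]$.

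**Step 3: Comparing the two ends.** Choose good radii
$$\varrho_0\in[B^{-5L}\gamma\nu/4,\ \gamma\nu/4],\qquad\varrho_1\in[3/\gamma,\ 3B^{5L}/\gamma].$$
By (13), $\Psi(\varrho_0)\le2/\kappa$ and $\Psi(\varrho_1)\ge1/2$. There is thus a subinterval of $[\varrho_0,\varrho_1]$ on which $\Psi$ passes from $2/\kappa$ to $1/2$ while staying between these values. Integrating the slope over it gives
$$\log(\kappa/4)\le\log(\varrho_1/\varrho_0)+4L^2\log B .$$
Since $\varrho_1/\varrho_0\le12B^{10L}/(\gamma^2\nu)$, we conclude that $\nu\le C(\gamma,L)/\kappa$. ∎
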